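# Holes in the Solvability Set of Power Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solvability set of a radial AC network is convex when all lines share one $r/x$ ratio, and an arbitrarily small spread of ratios can make it non-convex. We ask whether it can also acquire holes: bounded regions of unsolvable injections enclosed on all sides by solvable ones. We consider trees with one slack bus, $n$ PQ-buses and lines of positive resistance, without shunts or operational limits. We prove that the largest possible number of holes is $2^{(2+o(1))n^2}$. This rate is attained with all $r/x$ ratios inside any prescribed open interval of positive numbers. We also determine the trees whose solvability set is star-shaped about the origin for all impedances: every feeder must be a path ending in a star. Such networks have no holes, yet our extremal networks differ from them by a single bus.

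## I. Introduction

A vector of power injections is solvable if the Power Flow equations have a solution for it. Such vectors form the solvability set $F$. Voltage stability analysis usually pictures $F$ as a solid body around the origin: as the injections grow, the operating point reaches the boundary once and solutions disappear for good. Convexity of $F$ would justify this picture, but much weaker properties would suffice.

Non-convexity of general solvability sets is well documented [1]–[3]. In particular, Hiskens and Davy [1] computed a small system with regulated voltages whose solution space has a hole through it. Radial networks of PQ-buses behave better. When all lines have the same $r/x$ ratio, $F$ is convex, as shown by Dvijotham, Mallada and Simpson-Porco [4] and by Dymarsky and Turitsyn [5]. The proof in [5] relies on a topological argument [6] that excludes holes. The same paper shows that a 3-bus feeder loses convexity as soon as its two ratios differ. Solution boundaries of such feeders are computed in [7]. Molzahn, Lesieutre and DeMarco [8] base a solvability margin on varying the slack voltage, and remark that raising it does not typically destroy a solution.

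Here we ask whether the absence of holes survives the loss of convexity. We call a bounded connected component of $\mathbb R^{2n}\setminus F$ a *hole*. This is much more than a hole in a two-dimensional chart, since no simultaneous change of all $2n$ real and reactive powers may lead out of it without crossing $F$. To our knowledge, no example was known for a radial PQ network. We show that for large $n$ there can be $2^{(2-o(1))n^2}$ holes, however close the network is to being homogeneous, and that the constant $2$ is optimal. We also find exactly which trees guarantee that a solvable injection stays solvable when it is scaled down.

The supporting hyperplanes used in [5] only reach the boundary of the convex hull, so a different method is needed. We follow solutions along curves on which the slack voltage varies, as in [8], [9]. We also use leaves as binary switches, an idea familiar from hardness proofs for networks with operational constraints [10]. The new step is to build, out of nearly short-circuited solutions, thin solvable walls that confine every coordinate at once.

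Section II fixes the model and gives a sufficient condition for a hole. Section III treats star-shapedness. Section IV proves the lower and upper bounds on the number of holes, and Section V concludes.

## II. Notations and Methodology

### A. Model and Notations

The network is a tree rooted at the slack bus $0$, with PQ-buses $1,\dots,n$. A *feeder* is a branch leaving the slack. The line from bus $i$ to its parent has impedance $z_i$ with $\Re z_i>0$, and admittance $y_i=1/z_i$. Writing $y_{ik}$ for the admittance between neighbors, the injections are

$$S_i=P_i+jQ_i=V_i\sum_{k\sim i}y_{ik}^*(V_i-V_k)^*. \tag{1}$$

As in [5], $F\subset\mathbb C^n=\mathbb R^{2n}$ consists of all $(S_1,\dots,S_n)$ obtained with $V_0=1$ and arbitrary complex $V_1,\dots,V_n$. We mostly work with the loads $\sigma=-S$.

A *sector* is a set $\mathcal S=\{z\ne0:\phi_1<\arg z<\phi_2\}$ with $0\le\phi_1<\phi_2\le\pi/2$. Requiring $z_i\in\mathcal S$, or equivalently $y_i^*\in\mathcal S$, confines the $r/x$ ratio to an open interval.

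Let $\mathcal A(\sigma)$ be the set of values of $|V_0|$ over all solutions with loads $\sigma$ and free $V_0$. Since (1) is quadratic and invariant under a common phase rotation, for $\tau>0$ we have

$$\tau\in\mathcal A(\sigma)\iff-\sigma/\tau^2\in F. \tag{2}$$

We will use three elementary facts.

**Boundedness.** Summing (1) over all buses gives

$$\sum_{\rm lines}\Re(y_{ik})|V_i-V_k|^2=P_0+\sum_{i\ge1}P_i. \tag{3}$$

For bounded $V_0$, the term $P_0$ grows at most linearly in the voltages. Hence bounded loads and bounded $V_0$ imply bounded voltages. In particular, $F$ is closed.

**Zero voltages.** If $V_k=0$, the loads of the $d\geq1$ descendants of $k$ are the image of their voltages under a homogeneous quadratic map $\mathbb C^d\to\mathbb C^d$. Phase invariance makes its Jacobian singular everywhere. By Sard's theorem, the descendant loads compatible with $V_k=0$ form a cone of measure zero.

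**Leaves.** Consider a leaf with impedance $z=1/y$ and load $\sigma$, whose parent has squared voltage magnitude $v>0$. The power $s$ drawn from the parent satisfies $\sigma=s-z|s|^2/v$. With $z^*\sigma=p+jq$, the solutions are

$$s=y^*\Big(\frac v2+jq+\varepsilon\sqrt{R(v)}\Big),\qquad R(v)=\frac{v^2}4-pv-q^2,\qquad\varepsilon=\pm1. \tag{4}$$

The function $R(v)/v$ is increasing, so a solution persists when $v$ is raised. If $q\ne0$, the parent voltage cannot vanish. The leaf is then solvable exactly when $v$ is at least the positive root of $R$, which we call its *threshold*.

### B. Sufficient Condition for a Hole

**Sufficient condition (H).** Let $\mathcal H$ be a real affine hyperplane of loads that misses the origin. Let $X$ be a bounded open subset of $\mathcal H$, and let $0<\tau_1<\tau_2<\tau_3$. Suppose that

1. $\tau_1,\tau_3\in\mathcal A(\sigma)$ for every $\sigma\in X$;
2. $[\tau_1,\tau_3]\subset\mathcal A(\sigma)$ for every $\sigma$ on the boundary of $X$ in $\mathcal H$;
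3. $\tau_2\notin\mathcal A(\sigma)$ for some $\sigma\in X$.

Then the set $\{-\sigma/\tau^2:\sigma\in X,\ \tau_1<\tau<\tau_3\}$ contains a hole.

Indeed, this set is bounded and open in $\mathbb R^{2n}$. By (2), its boundary lies in $F$ while one of its points does not. Disjoint sets $X\subset\mathcal H$ give different holes. The next lemma will supply condition 2.

**Lemma 1.** Let $0,1,\dots,h$ be a path in which each of $0,\dots,h-1$ has only one child, and let $\sigma_1,\dots,\sigma_{h-1}\ne0$. Consider a solution with $|V_0|=\tau$ and $V_h=\sqrt{v_1}>0$. Suppose the voltages of the descendants of $h$ extend to a continuous family that solves the equations at those buses for $V_h=\sqrt v$, for all $v\ge v_1$. Then $[\tau,\infty)\subset\mathcal A(\sigma)$.

**Proof.** For $i=h,\dots,1$, the equation at bus $i$ determines $V_{i-1}$ continuously as long as $V_i\ne0$. This extends the solution to a maximal interval $[v_1,v_2)$.

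Suppose $|V_0|$ is bounded on this interval. Then all voltages and currents are bounded, so $v_2<\infty$. The non-zero loads keep $V_1,\dots,V_{h-1}$ away from zero, and the solution extends past $v_2$. This contradicts maximality. Thus $|V_0|$ is continuous and unbounded, and takes every value above $\tau$. ∎

## III. Star-Shapedness of the Solvability Set

The set $F$ is *star-shaped* (about the origin) if $S\in F$ implies $\lambda S\in F$ for $0\le\lambda\le1$. A star-shaped set has no holes. By (2), star-shapedness fails exactly when raising the slack voltage can destroy all solutions. We first construct a network in which this happens.

### A. Radial 5-bus model with side leaves

Consider the path $0,1,2,3,4$, possibly with extra leaves attached to bus 2. We call buses 3 and 4 the *tail*. Put $\alpha=\sigma_4/z_4$ and $\beta=(\sigma_3+\sigma_4)/z_4$, and assume that neither is real.

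The solutions of the tail are parametrized by the squared current $\ell>0$ in line 4. Let $m$ be the squared current in line 3, let $s$ be the power the tail draws from bus 2, and let $u=|V_2|^2$. Then

$$\begin{aligned}
m(\ell)&=\ell\,\frac{(\ell+\beta)(\ell+\beta^*)}{(\ell+\alpha)(\ell+\alpha^*)},\qquad s(\ell)=z_4(\ell+\beta)+z_3m(\ell),\\
u(\ell)&=|z_4|^2\frac{(\ell+\alpha)(\ell+\alpha^*)}{\ell}+2\ell\,\Re(z_3^*z_4)+2\Re(z_3^*z_4\beta)+|z_3|^2m(\ell).
\end{aligned}\tag{5}$$

We have $u\to\infty$ as $\ell\to0$ or $\ell\to\infty$, locally uniformly in the loads. The function $1/u$ has a simple zero at $\ell=0$. For large $v$, the equation $u(\ell)=v$ therefore has a solution $\ell(v)=O(1/v)$ that is real-analytic in $1/v$ and in the loads.

Take $V_2=\sqrt v$. Let $T$ be the sum of $\sigma_2$ and the powers drawn by the tail and the leaves. With $Z=z_1+z_2$, and provided $V_1\ne0$,

$$V_1=\frac{v+z_2T^*}{\sqrt v},\qquad V_0=\frac{v+ZT^*}{\sqrt v}+\frac{z_1\sigma_1^*}{V_1^*}. \tag{6}$$

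Set $U=|v+ZT^*|/\sqrt v$. Thus $|V_0|=U$ when $\sigma_1=0$ and $V_1\neq0$.

**Lemma 2.** For every sector $\mathcal S$ there are $z_1,\dots,z_4\in\mathcal S$, loads $\sigma^\circ=(0,\sigma_2^\circ,\sigma_3^\circ,\sigma_4^\circ)$, and positive numbers $b$, $\omega$, $v^\circ$ and $\tau_1<\tau_2<\tau_3$, with $b+\omega<v^\circ/2$, such that the following holds.

(a) The ratio $z_3/z_4$ is not real, and $y_2^*=c_3z_3+c_4z_4$ with $c_3,c_4>0$. The numbers $\alpha,\alpha^*,\beta,\beta^*$ are distinct, and $\Re\alpha=-1$. The branch $\ell(v)$ is defined on $v\ge v^\circ/2$ for all loads near $\sigma^\circ$. At $\sigma^\circ$,

$$\sigma_2^\circ+s(\ell(v^\circ))+y_2^*v^\circ=0. \tag{7}$$

(b) Let $(\sigma_1,\dots,\sigma_4)$ be within $\omega$ of $\sigma^\circ$. Attach to bus 2 one or more leaves with $q\ne0$, whose largest threshold is within $\omega$ of $b$. Suppose that their total power (4) has modulus at most $\omega v$, for all admissible $v$ and all signs. Then $|V_0|=\tau_1$ and $|V_0|=\tau_3$ are attained by solutions with $V_1\ne0$. However, no solution of the tail and leaf equations has $U=\tau_2$.

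**Proof.** (a) Choose non-collinear $z_3,z_4\in\mathcal S$, and put $\beta=j$ and $\alpha=-1+j\zeta$. As $\zeta\downarrow0$, the value $u(1)$ diverges while $u(1/2)$ and $u(2)$ stay bounded. For small $\zeta$, the non-constant rational function $u$ therefore has a strict local maximum $M=u(\ell_0)>0$.

Take $v^\circ>2M$ large. Then $\Delta s=s(\ell_0)-s(\ell(v^\circ))$ is a combination of $z_3$ and $z_4$ with positive coefficients. Given $Z$, define

$$y_2^*=\frac{\Delta s+M/Z^*}{v^\circ},\qquad z_1=Z-z_2,\qquad\sigma_2^\circ=-s(\ell_0)-\frac M{Z^*}.$$

This gives (7). For $1/Z^*=\Delta s/(2v^\circ-M)$ we obtain $z_1=z_2$, a positive multiple of $\Delta s$. So (a) holds for this $Z$ and for all nearby ones. We fix a nearby $Z$ such that $1/Z^*$ avoids the curve $(s(\ell)-s(\ell_0))/(M-u(\ell))$, $\ell>0$.

(b) Let $U_0(\ell)$ be the value of $U$ for the loads $\sigma^\circ$ and no leaves. It vanishes exactly when
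$$s(\ell)-s(\ell_0)=(M-u(\ell))/Z^*.$$
The function $s$ is injective, because $z_3$ and $z_4$ are not collinear. By the choice of $Z$, the only zero of $U_0$ is $\ell_0$. At this point $V_1=\sqrt M\,z_1/Z\ne0$.

Any $z,z'\in\mathcal S$ satisfy $\Re(z^*z')>0$. Hence, for large $v$ and uniformly over the networks in (b) with $\omega$ small,

$$\Re(v+ZT^*)\ge v/2,\qquad\Re(v+z_2T^*)\ge v/2. \tag{8}$$

The same holds without leaves, so $U_0\to\infty$ as $\ell\to0$ or $\ell\to\infty$.

The set $\{u\ge M\}\setminus\{\ell_0\}$ is closed in $(0,\infty)$, so $U_0$ exceeds some $\tau_2>0$ on it. Choose an open interval $J\ni\ell_0$ on whose closure $u>0$, $U_0<\tau_2$ and $V_1\ne0$. By compactness, if $b<M$ is close enough to $M$, then $U_0>\tau_2$ on $\{u\ge b\}\setminus J$. Thus $U_0\ne\tau_2$ wherever $u\ge b$.

Suppose $U=\tau_2$ occurred along a sequence of networks with $\omega\to0$. By (8), $v$ would stay bounded, so $\ell$ would stay in a compact subset of $(0,\infty)$. A limit point would have $u\ge b$ and $U_0=\tau_2$, which is impossible.

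Next choose $\ell_1>\ell_0$ in $J$ with $u>b$ on $[\ell_0,\ell_1]$, and put $\tau_1=U_0(\ell_1)/2$. Fix the signs of the leaves. For small $\omega$, the function $|V_0|$ is continuous on this interval and uniformly close to $U_0$, so it takes the value $\tau_1$.

Finally, (6) and (8) show that along the branch $\ell(v)$, for large $v$, we have $V_1\neq0$ and $|V_0|\to\infty$. Any sufficiently large $\tau_3$ is therefore attained in all these networks. ∎

In words, the leaves cut off an isolated family of solutions near $\ell_0$. This family needs only a small slack voltage, while every other solution with $V_1\ne0$ needs a larger one.

### B. Classification of trees

We call a tree a *broom network* if, whenever a PQ-bus has two or more children, all of them are leaves. Equivalently, every feeder is a path ending in a star. Unbranched feeders are included.

**Theorem 1.** The solvability set of a broom network is star-shaped for all impedances with positive real part. For every other tree and every sector $\mathcal S$, there are impedances in $\mathcal S$ for which it is not star-shaped.

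**Proof.** The set $F$ is a product over feeders, so we may consider a single feeder.

In a broom network, let $h$ be the center of the terminal star. Voltage vectors with all $S_i\ne0$ are dense and $F$ is closed, so it suffices to treat these vectors. For them $V_h\ne0$, and (4) continues the leaves to all larger values of $|V_h|$. Lemma 1 gives $[1,\infty)\subset\mathcal A(\sigma)$, and (2) gives the claim.

Any other tree has a PQ-bus $h$ with two children, one of which has a child of its own. Retain these four buses and the path of $k$ lines from the slack to $h$. Let $h$ play the role of bus 2 in Lemma 2, with the tail given there. Let the other child be a leaf with $R=(v-b)(v+1)/4$ and small admittance. Give each line of the path the impedance $Z/k$, and each intermediate bus zero load.

Sending the same current through all lines of the path gives $|V_0|=U$. Hence $\tau_1\in\mathcal A(\sigma)$, and a solution with $|V_0|=\tau_2$ must have zero voltage at an intermediate bus. The lines between the last such bus and $h$ act as a single line. By Section II-A, a generic small change of the four loads excludes all such solutions. After this change $\tau_1\in\mathcal A(\sigma)$ and $\tau_2\notin\mathcal A(\sigma)$.

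Now restore the remaining buses, with zero loads and admittances $\lambda y$, where $y^*\in\mathcal S$ is fixed. The value $\tau_1$ is still attained, with no current in the new lines. Suppose $\tau_2$ were attained along a sequence $\lambda\to0$. The retained voltages are bounded by (3). The new voltages are then bounded too, since their equations do not depend on $\lambda$. So the new currents tend to zero, and a limit point attains $\tau_2$ in the retained network, a contradiction.

For small $\lambda$ we conclude that $-\sigma/\tau_1^2\in F$ and $-\sigma/\tau_2^2\notin F$. ∎

In particular, the non-convex 3-bus example of [5] is star-shaped.

## IV. Number of Holes

Lemma 2 encloses an unsolvable point in the radial direction. It remains to enclose it in the other $2n-1$ directions. Adding leaves creates many solutions that can serve as walls, but each leaf also adds two directions of escape. We show that the walls can block all of them.

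### A. The network and its walls

Fix the data of Lemma 2. Attach $n-4$ leaves to bus 2, in six groups of sizes $N_t\in\{N,N+1\}$. We write $\langle\cdot\rangle_t$ for the average over group $t$. A leaf $i$ in group $t$ has $y_i^*=a_t/N_t$. Its load is specified by $q_i>0$ and by the polynomial $R=B_t+r_i$ in (4), where

$$B_1=B_4=\tfrac14(v-b)(v+1),\quad B_2=B_5=\tfrac14(v-b)(v+2),\quad B_3=B_6=\tfrac14(v-\tfrac b2)(v+1).$$

Here $r_i$ is a small real polynomial of degree at most one, identified with a vector in $\mathbb R^2$. Note that $B_1,B_2,B_3$ form a basis of the polynomials of degree at most two.

Consider solutions with no current in line 1. Bus 1 then acts as one more leaf of bus 2. Take the sign $+1$ for it in (4), and put $z_2^*\sigma_1=p+jq$ and $\mu=p^2+q^2$. For $v\geq v^\circ/2$, it draws the power
$$y_2^*\big(v-p+jq-\mu/v\big)+O(\mu^{3/2}).$$

Put the tail on the branch $\ell(v)$, and give the leaves a sign pattern $\varepsilon$. The power balance at bus 2 is then an equation $\Psi_\varepsilon(v)=0$, where

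$$\begin{aligned}
\Psi_\varepsilon(v)&=G(v)+\sum_ta_t\Big\langle\varepsilon_i\sqrt{B_t(v)+r_i(v)}\Big\rangle_t+O(\mu^{3/2}),\\
G(v)&=w+Yv-y_2^*\mu/v+z_4\ell(v)+z_3m(\ell(v)),
\end{aligned}\tag{9}$$

and
$$Y=y_2^*+\tfrac12\sum_ta_t,\qquad w=\sigma_2+\sigma_3+\sigma_4+y_2^*(jq-p)+j\sum_ta_t\langle q_i\rangle_t.$$
The remainder estimate also holds after differentiation in $v$. We use $w$ as a coordinate in place of $\sigma_2$. A load vector *lies on a wall* if $\Psi_\varepsilon(v)=0$ for some $\varepsilon$ and some $v\in(v^\circ/2,3v^\circ/2)$.

**Limiting data.** Take $a_1=a_2=a_3=a$ and $a_4=a_5=a_6=a'$. Take $\sigma_1=0$ and $r_i=0$, take $\alpha,\beta$ from Lemma 2, and fix $w$ by $G(v^\circ)=0$. Then $\Psi_\varepsilon$ depends on the pattern only through the averages $\kappa_t=\langle\varepsilon_i\rangle_t$, and equals

$$\Phi(v,\kappa)=G(v)+\sum_ta_t\kappa_t\sqrt{B_t(v)}.$$

The number $D^\circ=\partial_v\Phi(v^\circ,0)$ is a constant plus $\frac32(a+a')$. For generic $a,a'\in\mathcal S$, the numbers $a,a',D^\circ$ are therefore pairwise non-collinear. By (7), $\sigma_2=\sigma_2^\circ+O(|a|+|a'|)$. We fix such $a,a'$, independent of $n$, small enough that the hypotheses of Lemma 2(b) hold with $\omega/2$ in place of $\omega$.

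**Base point.** For each $n$ we adjust these data so that two large families of walls pass exactly through one point. The possible averages $\kappa$ form a grid with steps $2/N_t$. Choose $\nu\in\mathbb R^6$ with $\nu_1=0$ and
$$D^\circ+\sum_ta_t\nu_t\sqrt{B_t(v^\circ)}=0.$$
Put $v'=v^\circ$ and $v''=v^\circ+N^{-1/2}$. Let $\kappa'$ and $\kappa''$ be grid points nearest to $0$ and $N^{-1/2}\nu$.

Both $\Phi(v',\kappa')$ and $\Phi(v'',\kappa'')$ are $O(1/N)$. The function $\Phi$ is affine in $(w,a_1)$. The coefficient of $a_1$ is $v/2+\kappa_1\sqrt{B_1(v)}$, and its values at the two points differ by $\frac12N^{-1/2}+O(1/N)$. Changing $w$ and $a_1$ by $O(N^{-1/2})$ therefore produces a function $\Phi_n$ with

$$\Phi_n(v',\kappa')=\Phi_n(v'',\kappa'')=0. \tag{10}$$

This fixes the network and a base load vector. For large $n$ all impedances lie in $\mathcal S$, and $\Phi_n\to\Phi$ together with its derivatives.

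**Coordinates.** Let $\mathcal H$ be the hyperplane $\Re\alpha=-1$. Near the base point it has coordinates $x=(\sigma_1,\delta w,\Im\delta\alpha,\delta\beta,(r_i))$, where $\delta$ denotes the deviation from the base value. Put

$$\theta=(\mu,\delta w,\Im\delta\alpha,\delta\beta)\in\mathbb R^6,\qquad\|x\|=|\theta|+\sum_t\langle|r_i|\rangle_t,\qquad\mathcal B=\{\|x\|\le\eta/N\}.$$

Here $\eta>0$ is a small constant, to be chosen in Lemma 4. On the compact set $\mathcal B$ we have $|r_i|\le2\eta$. So for small $\eta$ and large $n$, Lemma 2(b) applies throughout $\mathcal B$. Moreover,

$$x\in\mathcal B\text{ lies on a wall}\quad\Longrightarrow\quad[\tau_1,\infty)\subset\mathcal A(\sigma). \tag{11}$$

To see this, suppose first that $\sigma_1=0$. The wall solution then has $V_1=0$, and it remains a solution for every $V_0$. If $\sigma_1\ne0$, it has $|V_0|=|V_1|=O(|\sigma_1|)<\tau_1$, and Lemma 1 applies with $h=2$.

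### B. Normals to the walls

Let $\mathcal Z$ be the set of points $e=(v_e,\kappa_e)$ such that
$$\Phi(e)=0,\qquad D_e:=\partial_v\Phi(e)\ne0,\qquad|v_e-v^\circ|<v^\circ/2,\qquad|\kappa_{e,t}|<1/2.$$
It contains $(v^\circ,0)$. Its projection to the $v$-axis is an open map, because $\Phi(v,\cdot)$ is affine and onto $\mathbb C$.

Let $\delta G$ be the linear part in $\theta$ of the change of $G$, with $\mu$ treated as a free real variable. For polynomials $\rho_1,\dots,\rho_6$ of degree at most one, define, using the limiting data,

$$\Lambda_{et}(r)=\frac{\Im(D_e^*a_t)\,r(v_e)}{2\sqrt{B_t(v_e)}},\qquad L_e(\theta,\rho)=\Im\big(D_e^*\,\delta G(v_e)\big)+\sum_t\kappa_{e,t}\Lambda_{et}(\rho_t).$$

Thus $L_e=\Im(D_e^*\,\delta\Phi)$. It measures the displacement across a wall when all leaves in group $t$ receive the same perturbation $\rho_t$.

**Lemma 3.** The functionals $L_e$, $e\in\mathcal Z$, span the dual of the space $\mathbb R^{18}$ of pairs $(\theta,\rho)$.

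**Proof.** Allow $\delta\alpha$ to be any complex number. Scaling all loads is then an admissible variation. It has $\delta\alpha=\alpha$ and, by homogeneity, $\delta\Phi=\Phi-v\,\partial_v\Phi$. Since $\Re\alpha\ne0$, it suffices to show that a variation annihilated by all $L_e$ is a multiple of this one.

*The leaves.* Write $\Phi=a\Phi^1+a'\Phi^2$ with real $\Phi^1,\Phi^2$, and fix $v$ near $v^\circ$. The equation $\Phi^1=0$ defines a plane $\Pi_1$ in the variables $\kappa_1,\kappa_2,\kappa_3$. Likewise, $\Phi^2=0$ defines a plane $\Pi_2$ in $\kappa_4,\kappa_5,\kappa_6$. Our assumption says that
$$\delta\Phi^1\,\partial_v\Phi^2=\delta\Phi^2\,\partial_v\Phi^1$$
on a non-empty open subset of $\Pi_1\times\Pi_2$. Being polynomial in $\kappa$, this identity holds on the whole product.

The function $\partial_v\Phi^k$ does not vanish identically on $\Pi_k$. Otherwise it would be a multiple of $\Phi^k$, and one number $\lambda$ would satisfy $B'(v)=\lambda B(v)$ for every polynomial $B$ of degree at most two. The choices $B=1$ and $B=v$ rule this out.

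Since the variables separate, there is a number $\gamma(v)$ with $\delta\Phi^k=\gamma\,\partial_v\Phi^k$ on $\Pi_k$ for both $k$. Therefore
$$\delta\Phi^k=\gamma(v)\,\partial_v\Phi^k+\lambda_k(v)\,\Phi^k\quad\text{for all }\kappa.$$
Comparing the coefficients of $\kappa_t$ gives $\rho_t=\gamma B_t'+2\lambda_kB_t$ for the three groups in $\Phi^k$. Take the combinations of the $B_t$ that equal $1$, $v$ and $v^2$. They show that
$$2\lambda_k,\qquad\gamma+2\lambda_kv,\qquad2\gamma v+2\lambda_kv^2$$
are polynomials of degree at most one. This forces $\gamma=\gamma_0+\gamma_1v$ and $\lambda_k=-\gamma_1$. After adding $\gamma_1$ times the scaling variation, we may assume that $\delta\Phi=\gamma_0\,\partial_v\Phi$.

*The tail.* Put $\nabla=\delta-\gamma_0\partial_v$. At $\kappa=0$ we obtain
$$\delta w-\gamma_0Y-y_2^*\mu/v+z_4\nabla\ell+z_3\nabla m=0.$$
By analyticity this holds for all $v\ge v^\circ$. Letting $v\to\infty$ gives $\delta w=\gamma_0Y$. Lemma 2(a) then gives
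$$\nabla\ell=c_4\mu/v,\qquad\nabla m=c_3\mu/v.$$

Let $\delta u$ and $\delta m$ denote the variations of the rational functions (5) at fixed $\ell$. Applying $\nabla$ to $v=u(\ell(v))$ yields
$$-\gamma_0=\delta u(\ell)+c_4\mu\,\frac{u'(\ell)}{u(\ell)}.$$
This is an identity of rational functions, so it holds for complex $\ell$. The function $u$ has poles at $0,-\alpha,-\alpha^*$ and $\infty$, so it has a zero elsewhere. At that zero $\delta u$ is regular and $u'/u$ has a pole. Hence $\mu=0$.

It follows that $\nabla\ell=0$ and $\delta m=\nabla m=0$. But
$$\frac{\delta m}{m}=\frac{\delta\beta}{\ell+\beta}+\frac{\delta\beta^*}{\ell+\beta^*}-\frac{\delta\alpha}{\ell+\alpha}-\frac{\delta\alpha^*}{\ell+\alpha^*},$$
and the four poles are distinct. So $\delta\alpha=\delta\beta=0$. Then $\delta u=0$, whence $\gamma_0=0$, $\delta w=0$ and $\rho=0$. ∎

### C. A cell bounded by walls

We first describe the walls by real functions. Fix $e\in\mathcal Z$, and consider patterns whose averages tend to $\kappa_e$ as $n\to\infty$. On a small fixed interval around $v_e$, the functions $\Psi_\varepsilon$ converge in $C^1$ to $\Phi(\cdot,\kappa_e)$. The convergence is uniform in these patterns and in $x\in\mathcal B$.

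For large $n$, the function $\Re(D_e^*\Psi_\varepsilon)$ therefore has a unique zero $v(x)$ in this interval. The zero is continuous in $x$ and tends to $v_e$ uniformly. Define
$$g_\varepsilon(x)=\Im\big(D_e^*\,\Psi_\varepsilon(v(x);x)\big).$$
Every zero of $g_\varepsilon$ lies on a wall.

Split $\Psi_\varepsilon(v(x);x)-\Psi_\varepsilon(v(0);0)$ into a change of $x$ at fixed $v=v(x)$ and a change of $v$ at $x=0$. Since $|r_i|^2\le2\eta|r_i|$, formula (9) shows that the first part is
$$\delta G(v_e)+\sum_t\frac{a_t\langle\varepsilon_ir_i(v_e)\rangle_t}{2\sqrt{B_t(v_e)}}+\big(O(\eta)+o(1)\big)\|x\|.$$
The second part is $(D_e+o(1))(v(x)-v(0))$. Multiply their sum by $D_e^*$. The real part gives $v(x)-v(0)=O(\|x\|)$. The imaginary part then gives, for $x\in\mathcal B$ and $n$ large depending on $\eta$,

$$g_\varepsilon(x)=g_\varepsilon(0)+\Im\big(D_e^*\,\delta G(v_e)\big)+\sum_t\big\langle\varepsilon_i\Lambda_{et}(r_i)\big\rangle_t+O(\eta^2/N). \tag{12}$$

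The implied constant does not depend on $n$, $\eta$ or $\varepsilon$.

**Lemma 4.** If $\eta$ is small enough, then for all large $n$ the base point has an open neighborhood $\Omega\subset\mathcal B$ in $\mathcal H$ whose boundary points all lie on walls.

**Proof.** By Lemma 3, choose 18 points $e\in\mathcal Z$ for which the $L_e$ form a basis. After moving them slightly, we may assume that each number $\sqrt{B_1(v_e)/B_2(v_e)}$ is irrational. These choices do not depend on $\eta$ or $n$.

*Walls on both sides.* Fix one of these points. The value $g_\varepsilon(0)$ depends only on the averages. The same construction applied to $\Phi_n$ extends it to a smooth function $\varphi_n(\kappa)$ near $\kappa_e$. We have $\varphi_n\to\varphi$ in $C^1$, where
$$\varphi(\kappa_e)=0,\qquad\partial_{\kappa_t}\varphi(\kappa_e)=\Im(D_e^*a_t)\sqrt{B_t(v_e)}.$$
The number $D_e$ cannot be collinear with both $a$ and $a'$. So either for $t=1,2$ or for $t=4,5$, these derivatives are non-zero and have an irrational ratio. The numbers $2\sum_tk_t\,\partial_{\kappa_t}\varphi(\kappa_e)$, $k\in\mathbb Z^6$, are therefore dense in $\mathbb R$.

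The function $\varphi_n$ has a zero tending to $\kappa_e$, and $N\varphi_n$ is bounded at the nearest grid point. Moving $k_t$ grid steps in each coordinate changes $N\varphi_n$ by $2\sum_tk_t\,\partial_{\kappa_t}\varphi(\kappa_e)+o(1)$. A finite set of vectors $k$, depending on $\eta$ but not on $n$, thus provides grid points $\kappa_e^\pm\to\kappa_e$ with
$$0<\pm\varphi_n(\kappa_e^\pm)<\eta^2/N.$$

Define $\Omega$ by $\|x\|<\eta/N$ and the inequalities $\pm g_\varepsilon(x)>0$. We impose them for all 18 points $e$ and all patterns with averages $\kappa_e^\pm$. The set $\Omega$ is open and contains $0$.

We show that $\|x\|=O(\eta^2/N)$ on its closure. For small $\eta$, this means that some $g_\varepsilon$ vanishes at each boundary point, which proves the lemma.

*Group averages.* Put $\rho_t=\langle r_i\rangle_t$. Average (12) over all patterns with averages $\kappa_e^\pm$. Each $\varepsilon_i$ in group $t$ is replaced by $\kappa_{e,t}^\pm=\kappa_{e,t}+o(1)$, so
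$$\pm L_e(\theta,\rho)\ge-O(\eta^2/N).$$
Since the $L_e$ form a basis, $|\theta|+|\rho|=O(\eta^2/N)$.

*Individual leaves.* Put $\xi_i=\Lambda_{et}(r_i-\rho_t)$ for $i$ in group $t$. These numbers sum to zero in each group. By (12) and the last estimate,
$$\sum_t\langle\varepsilon_i\xi_i\rangle_t\ge-O(\eta^2/N)$$
for every pattern with averages $\kappa_e^+$.

In such a pattern, the number $k$ of minus signs in group $t$ lies between $N_t/4$ and $3N_t/4$. Place them on the largest $\xi_i$. The sum of the $k$ largest values is concave in $k$, vanishes at $k=0$ and $k=N_t$, and has maximum $\frac12\sum|\xi_i|$. For our $k$ it is thus at least $\frac18\sum|\xi_i|$. The chosen pattern therefore satisfies
$$\langle\varepsilon_i\xi_i\rangle_t\le-\tfrac14\langle|\xi_i|\rangle_t$$
in every group. Consequently $\langle|\Lambda_{et}(r_i-\rho_t)|\rangle_t=O(\eta^2/N)$ for all $e$ and $t$.

For fixed $t$, the 18 functionals $\Lambda_{et}$ span the dual of $\mathbb R^2$, because the $L_e$ form a basis. Hence $\langle|r_i-\rho_t|\rangle_t=O(\eta^2/N)$. Together with the bound on $\theta$ and $\rho$, this gives $\|x\|=O(\eta^2/N)$. ∎

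### D. Lower bound

The walls (10) cut $\Omega$ into many cells. To count them we use two known results.

- **Zuev's theorem [11].** The number of functions $\operatorname{sign}(\xi_0+\sum_i\varepsilon_i\xi_i)$ from $\{\pm1\}^d$ to $\{\pm1\}$ is $2^{(1+o(1))d^2}$.
- **Shearer's inequality [12].** Let subsets $E_1,\dots,E_k$ of a finite set cover every point at least $c$ times. Then any family $\mathcal T$ of $\pm1$-valued functions on that set satisfies $|\mathcal T|^c\le\prod_i|\mathcal T_{E_i}|$, where $\mathcal T_E$ is the set of restrictions to $E$.

**Lemma 5.** Let $\kappa=O(N^{-1/2})$ be a grid point, and let $\mathcal P$ be the set of patterns with averages $\kappa$. As $\xi$ ranges over $\mathbb R^{n-4}$, the expression $\operatorname{sign}\sum_i\varepsilon_i\xi_i$ gives at least $2^{(1-o(1))n^2}$ different functions $\mathcal P\to\{\pm1\}$.

**Proof.** Reserve $\lceil N^{2/3}\rceil$ leaves in each group and set $\xi_i=0$ for them. There remain $d=n-o(n)$ leaves. Let $E\subset\{\pm1\}^d$ consist of the vectors whose sum in each group has modulus at most $N^{2/3}/2$. By Chebyshev's inequality, $|E|=(1-o(1))2^d$. Since $N_t\kappa_t=O(\sqrt N)$, each vector in $E$ can be completed on the reserved leaves to a pattern in $\mathcal P$.

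Let $\mathcal T$ be the family of nowhere vanishing functions $\operatorname{sign}\sum_i\varepsilon_i\xi_i$ on $\{\pm1\}^d$. Fixing $\varepsilon_d=1$ and applying Zuev's theorem gives $|\mathcal T|=2^{(1+o(1))d^2}$.

This family is invariant under the $2^d$ sign changes of coordinates. The images of $E$ under these changes cover every point $|E|$ times. Shearer's inequality gives $|\mathcal T_E|\ge|\mathcal T|^{|E|/2^d}$, which proves the claim. ∎

**Theorem 2.** Fix a sector $\mathcal S$. For all large $n$ there is a radial network with $n$ PQ-buses and all impedances in $\mathcal S$ whose solvability set has at least $2^{(2-o(1))n^2}$ holes. Deleting one leaf turns it into a broom network.

**Proof.** Take the network of Section IV-A. Deleting bus 4 leaves a broom network.

Consider the functions $g_\varepsilon$ associated with $e=(v^\circ,0)$, for all patterns with averages $\kappa'$ or $\kappa''$. By (10), they all vanish at $x=0$. Fix a large $n$ and restrict them to $\theta=0$.

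Let $D'=\partial_v\Phi_n(v',\kappa')$. For a pattern with averages $\kappa'$, implicit differentiation at $x=0$ gives
$$dg_\varepsilon=\sum_i\varepsilon_i\xi_i',\qquad\xi_i'=\frac{|D^\circ|^2}{\Re(D^{\circ*}D')}\cdot\frac{\Im(D'^*a_t)}{2N_t\sqrt{B_t(v')}}\;r_i(v'),$$
where $t$ is the group of $i$. The coefficient of $r_i(v')$ is non-zero, since $D'\to D^\circ$ and $D^\circ$ is collinear with neither $a$ nor $a'$.

Likewise, patterns with averages $\kappa''$ have $dg_\varepsilon=\sum_i\varepsilon_i\xi_i''$, where $\xi_i''$ is a non-zero multiple of $r_i(v'')$. Because $v'\ne v''$, the vectors $\xi'$ and $\xi''$ can be prescribed independently.

By Lemma 5, the two families of differentials together realize at least $2^{(2-o(1))n^2}$ assignments of non-zero signs. The functions $g_\varepsilon$ themselves realize each such assignment at a sufficiently small multiple of the corresponding vector $(r_i)$. That point lies in $\Omega$ and has $\sigma_1=0$.

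For each assignment, let $X$ be the subset of $\Omega$ on which the $g_\varepsilon$ have these signs. The sets $X$ are bounded, open in $\mathcal H$ and pairwise disjoint. We check the three conditions of (H).

1. The first condition follows from Lemma 2(b).
2. At a boundary point of $X$, either some $g_\varepsilon$ vanishes or the point belongs to $\partial\Omega$. In both cases it lies on a wall, and (11) applies.
3. The set $X\cap\{\sigma_1=0\}$ is non-empty and relatively open. Its positive multiples fill an open set of loads $(\sigma_2,\dots,\sigma_n)$. The loads compatible with $V_1=0$ form a cone of measure zero, so some point of $X\cap\{\sigma_1=0\}$ avoids it. At this point every solution has $|V_0|=U$, and $U\ne\tau_2$ by Lemma 2(b).

Each $X$ therefore yields a different hole. ∎

### E. Upper bound

We use two more known results.

- **Degree bounds [13].** Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. It is submultiplicative under intersection, and it does not increase on passing to the closure of a linear image. A proper subvariety of degree $d$ lies in a hypersurface of degree at most $d$.
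- **Warren's bound [14].** If $H$ is a real polynomial of degree at most $d\ge1$ in $k$ variables, then $\{H\ne0\}$ has at most $6(2d)^k$ connected components.

**Theorem 3.** The solvability set of a radial network with $n$ PQ-buses and positive resistances has at most
$$6\big(2n(2^n+1)\big)^{2n}=2^{2n^2+O(n\log n)}$$
holes.

**Proof.** We use the branch flow equations [15]. Let $s_i$ be the power entering line $i$ from the parent $k$ of bus $i$, and let $\ell_i$ be the squared current. Put $v_0=1$ and
$$v_i=v_k-2\Re(z_i^*s_i)+|z_i|^2\ell_i,\qquad\sigma_i=s_i-z_i\ell_i-\sum_{c\text{ child of }i}s_c.$$
The map $(s,\ell)\mapsto(\sigma,\ell)$ is a linear change of coordinates in $\mathbb R^{3n}$. Solutions of (1) with non-zero voltages correspond to real solutions, with all $v_i>0$, of the $n$ quadratic equations
$$f_i=v_k\ell_i-(\Re s_i)^2-(\Im s_i)^2=0.$$

Complexify the $3n$ real coordinates. Let $W$ be the variety defined by $f=0$ and $\det(\partial f/\partial\ell)=0$, with the derivative taken at fixed $\sigma$. Its degree is at most $n2^n$. Discard the components on which $\prod_iv_i$ vanishes identically.

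Where all $v_i\ne0$, the variety $f=0$ is smooth of dimension $2n$. Indeed, $\partial f/\partial\ell$ at fixed $s$ is triangular, with the parents' values $v_k$ on the diagonal. A generic point of a remaining component is therefore a critical point of the projection of this smooth variety to $\sigma$. By Sard's theorem, the component projects into a proper subvariety. The projections of all remaining components thus lie in a hypersurface of degree at most $n2^n$.

Multiply the equation of this hypersurface by $\prod_i\Re\sigma_i$, and take a non-zero real or imaginary part. This gives a non-zero real polynomial $H$ of degree at most $n(2^n+1)$.

We claim that $H(\sigma)=0$ whenever $-\sigma\in\partial F$. This is clear if some $\sigma_i=0$. Otherwise, since $F$ is closed, there is a solution with all $v_i>0$. The determinant vanishes there, or else the implicit function theorem would make $-\sigma$ an interior point of $F$. So this solution lies on a remaining component of $W$, which proves the claim.

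Every hole is open, so it contains a point where $H\ne0$. It then contains the whole component of $\{H\ne0\}$ through that point, since this component misses $\partial F$. Warren's bound finishes the proof. ∎

## V. Conclusion

We have studied how much of the geometry of homogeneous radial networks survives when the $r/x$ ratios differ. Star-shapedness survives for all impedances precisely in broom networks (Theorem 1). One additional bus, together with an arbitrarily small spread of ratios, can produce $2^{(2-o(1))n^2}$ holes (Theorem 2). No radial network exceeds this rate (Theorem 3).

These counts also limit how simply solvability can be described. For the networks of Theorem 2, Warren's bound shows that every non-zero polynomial vanishing on $\partial F$ has degree at least $2^{(1-o(1))n}$. By Ben-Or's theorem [16], an algebraic computation tree that decides membership in a subset of $\mathbb R^{2n}$ with $K$ components has depth at least $c\log K-O(n)$, for an absolute constant $c>0$. Applied to the complement of $F$, it shows that an exact solvability test in this model needs at least a constant times $n^2$ operations. A bounded number of sweeps along the feeder cannot suffice.

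Our construction is asymptotic, and it uses generation and low-voltage solutions. It gives no lower bound on the size of the holes and does not place them near normal operating points. It remains open how few buses suffice for a hole, and how far holes must lie from the convex part of $F$ identified in [5].
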